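\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A Short Proof of a Probabilistic Stability and Cost Certificate
for Data-Driven Stochastic LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main synthesis theorem of
Modares, Charalambous, and Modares for output-feedback control from noisy data.
The theorem says that, with probability at least $1-\delta$, feasibility of a
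data-based semidefinite program certifies mean-square stability and a bound on
the linear quadratic cost. We keep the program and its constants, and assume only
what the original proof uses: white Gaussian noise, an excitation independent of
that noise, a fixed selection of delayed outputs that determines the state and
covers all output channels, and a valid prior bound on the lifted noise
covariance. The central step evaluates the matrix inequality at a single vector
built from the disturbed successor state. The result is a dissipation inequality
valid for every disturbance. The correlation between state and noise therefore
never has to be estimated, and Petersen's inequality is not needed. The required
concentration bound is proved by one standard Gaussian integral. For a plant of
order $n$ and a window of length $L$, the argument also lowers the bound on the
failure probability from $\delta$ to $(L+1)^{1-n}(\delta/n)^n$.
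\end{abstract}

\begin{IEEEkeywords}
Data-driven control, Output feedback, Instrumental variables, Dissipation
inequality, Mean-square stability, Linear matrix inequality (LMI).
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{irect} data-driven control computes a feedback gain from
recorded trajectories, whereas indirect control passes through an estimated
model. For the linear quadratic regulator (LQR), the closed loop can be
parametrized by the raw data \cite{DPT} or by their sample covariances
\cite{ZDCY}. Bounded disturbances in the data can be handled by a matrix S-lemma
\cite{WCM} or by Petersen's lemma \cite{Pet,BDT}.

When only outputs are measured, past inputs and selected past outputs can replace
the state \cite{ALM}. With noise, however, this lifted state is correlated with
the disturbance that drives it. Instrumental variables have been used to describe
the noise in the data \cite{SLV} and to remove the resulting bias \cite{MT,Mod}.
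The correlation remains in closed loop, and \cite{MT} accounts for it by
propagating a state--disturbance cross-covariance.

Modares, Charalambous, and Modares obtain a finite-sample guarantee in this
setting. Their main result \cite[Theorem~2]{MCM} is a semidefinite program (SDP)
whose feasible points, with high probability, stabilize the plant and bound its
cost. Their proof, the only one we know, builds the lifted model explicitly and
imports a self-normalized martingale inequality. It derives a strengthened
Bellman inequality by Schur complements and Petersen's inequality. It then
combines this with a steady-state covariance equation, whose cross term is
bounded by Young's inequality. Two further results carry stability and cost back
to the plant.

This paper proves the same theorem, under Assumptions~\ref{a:noise}--\ref{a:env}
below, with three simplifications.
\begin{enumerate}
\item \textbf{One substitution in the LMI:} The LMI is evaluated at a vector that
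contains the successor state together with its disturbance. This treats the noise
in the data and the noise in operation at once. The outcome holds along every
path, so the Bellman matrix inequality, Petersen's inequality, and the
cross-covariance analysis all drop out (Lemma~\ref{l:diss}).
\item \textbf{Lifting by one plant step:} The lifted dynamics follow by advancing
the oldest state of the window by one step. No formula for the lifted matrices,
the discarded outputs, or the lifted noise covariance is required
(Lemma~\ref{l:lift}).
\item \textbf{One passage to the limit:} A single stable recursion gives
mean-square stability of both loops, existence of the cost, and equality of the
lifted and original costs (Theorem~\ref{t:main}).
\end{enumerate}

The theorem, the SDP, the delayed instrument, the splitting of time into residue
classes, and the lifted weights are taken from \cite{MCM}. The integral in
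Lemma~\ref{l:noise} is the method of mixtures \cite{PLS,APS}. Its form for
vector-valued noise, which accounts for the improved probability, is known
\cite{CG,SBKD} and is applied to delayed instruments in \cite{Mod}. We include
its proof so that nothing rests on a citation. Lemma~\ref{l:lift} is a windowed
version of a familiar identity for noisy state measurements, as in
\cite[(3)]{Mod}. Reading an LMI as a dissipation inequality with multipliers
\cite{Wil,BEFB} and appending colored noise to the state \cite{AM} are classical.
Our contribution is the particular substitution and the short route it opens. The
uncertainty refinement developed later in \cite{MCM}, including its Theorem~3, is
a separate result and is not treated here.

\smallskip
\noindent\textit{Notation and definitions:} Vertical stacking is written
$\col(\cdot)$, and $f_{[i,j]}=\col(f_i,\dots,f_j)$. We use $\|\cdot\|$ for the
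Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and
$\|z\|_P^2=z^\top Pz$. The pseudoinverse is marked by $\dagger$, and $\star$
stands for a block fixed by symmetry. A matrix is Schur if its spectral radius is
less than one. A linear map is called \emph{fixed} if it is deterministic and
independent of time.

\begin{definition}[cf.\ {\cite[Definition~1]{MCM}}]
A closed-loop signal $s_k$ is mean-square stable if, with the learning data held
fixed, $\E[s_k]\to0$ and $\E[s_ks_k^\top]$ has a finite limit. A learned loop is
$p$-MSS with confidence $1-\delta$ if its state is mean-square stable for all
data in an event of probability at least $1-\delta$.
\end{definition}

\section{Problem Statement}

The plant is
\begin{equation}\label{e:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, $y_k\in\R^p$, and unknown $A,B,C,D$. Fix a
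window length $L\ge1$ (called both $L_y$ and $r$ in \cite{MCM}) and a matrix
$\bar\Theta$ that selects $n$ out of $pL$ rows. The lifted state is
\[
z_k=\col(\mathcal U_k,\bar\Theta\mathcal Y_k)\in\R^{d_z},\qquad
\mathcal U_k=u_{[k-L,k-1]},\quad \mathcal Y_k=y_{[k-L,k-1]},\quad d_z=mL+n .
\]

\noindent\textbf{Problem 1:} From one recorded input--output trajectory, find a
stabilizing law $u_k=\bar K_zz_k$ and a certified upper bound on
\begin{equation}\label{e:J}
J=\lim_{\tau\to\infty}\frac1\tau\sum_{k=0}^{\tau-1}
\E\big[\|y_k\|_Q^2+\|u_k\|_R^2\big],
\end{equation}
where $Q\succ0$ is diagonal and $R\succ0$.

\smallskip
In \eqref{e:J} the data are held fixed and the clock is restarted. The history
before time $0$ has finite second moments, and the noise from time $0$ on is
independent of that history and of the data.

\begin{assumption}\label{a:noise}
The vectors $\omega_k=\col(w_k,v_k)$ are i.i.d.\
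$\mathcal N(0,\blkdiag(W,V))$, with $W,V\succeq0$.
\end{assumption}

\begin{assumption}\label{a:exo}
The initial state and the input sequence of the experiment are jointly
independent of its noise sequence.
\end{assumption}

\begin{assumption}\label{a:sel}
The selector $\bar\Theta$ is deterministic and reads every output channel at
least once, and $\bar O=\bar\Theta\col(C,CA,\dots,CA^{L-1})$ is invertible.
\end{assumption}

\section{Lifted Representation from Noisy Input--Output Data}

We first derive the dynamics of $z_k$, and then bound the noise in their
data-based form.

\subsection{Lifted Dynamics}

Iterating \eqref{e:plant} across the window gives
\begin{equation}\label{e:window}
\bar\Theta\mathcal Y_k=\bar Ox_{k-L}+\bar{\mathcal T}\mathcal U_k+\eta_k,
\end{equation}
where $\bar{\mathcal T}$ is a constant matrix and $\eta_k$ is a fixed linear
function of $\omega_{[k-L,k-1]}$. Let $P_\xi=\col(0,I_n)\in\R^{d_z\times n}$.

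\begin{lemma}\label{l:lift}
Under Assumption~\ref{a:sel}, there are matrices $A_z,B_z$ such that every
trajectory of \eqref{e:plant} satisfies
\begin{equation}\label{e:lift}
z_{k+1}=A_zz_k+B_zu_k+\xi_k,\qquad \xi_k=P_\xi e_k,
\end{equation}
with $e_k$ a fixed linear function of $\omega_{[k-L,k]}$. Moreover, $x_k$ is a
fixed linear function of $(z_k,\omega_{[k-L,k-1]})$.
\end{lemma}

\begin{proof}
By \eqref{e:window}, $x_{k-L}=Gz_k-\bar O^{-1}\eta_k$ with
$G=\bar O^{-1}[\,-\bar{\mathcal T}\;\;I\,]$. Advancing the plant $L$ steps from
this state proves the last claim. Advancing it one step and using
\eqref{e:window} at time $k+1$ gives
\[
\bar\Theta\mathcal Y_{k+1}
=\bar O(AGz_k+Bu_{k-L})+\bar{\mathcal T}\mathcal U_{k+1}+e_k,\qquad
e_k=\bar Ow_{k-L}+\eta_{k+1}-\bar OA\bar O^{-1}\eta_k .
\]
Since $u_{k-L}$ and $\mathcal U_{k+1}$ are subvectors of $(z_k,u_k)$, this proves
\eqref{e:lift}.
\end{proof}

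Without noise, $(z_k,u_k)$ can take any value. Hence $A_z$, $B_z$, and $\xi_k$
are unique and agree with those of \cite{MCM}. Under Assumption~\ref{a:noise},
$e_k\sim\mathcal N(0,\Sigma^e)$ for a constant matrix $\Sigma^e$. Prior knowledge
enters only through a bound on this matrix.

\begin{assumption}\label{a:env}
A matrix $\bar\Sigma^e\succeq\Sigma^e$ is known before the experiment.
\end{assumption}

The next two remarks check that our assumptions ask no more than \cite{MCM} does.

\begin{remark}\label{r:prior}
In \cite[Lemma~5]{MCM}, a factor $L_e$ of $\Sigma^e=L_eL_e^\top$ is enclosed in a
matrix zonotope, on an event of prior probability at least $1-\delta_{\rm p}$.
(Such a zonotope exists, since a large enough box is one.) Then $\bar\Sigma^e$ is
chosen to dominate $L_sL_s^\top$ at each vertex $L_s$. On that event, convexity
gives, for every $b$,
\[
b^\top\Sigma^eb=\|L_e^\top b\|^2\le\max_s\|L_s^\top b\|^2\le b^\top\bar\Sigma^eb ,
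\]
which is Assumption~\ref{a:env}. The proof of \cite[Theorem~2]{MCM} uses this
inequality without adding $\delta_{\rm p}$ to $\delta$. Its confidence
$1-\delta$, like ours, thus refers to the experiment on a plant in the prior
event. Remark~\ref{r:slack} gives the joint probability. \hfill$\square$
\end{remark}

\begin{remark}
Assumptions~\ref{a:noise} and~\ref{a:exo} are the noise model and the exogenous
experiment of \cite[Sections~II and III-A]{MCM}. The selector is treated as
deterministic in \cite[Lemmas~2 and 5]{MCM} and covers all channels in
\cite[Lemma~7]{MCM}. Invertibility of $\bar O$ follows from
\cite[Assumption~5]{MCM}, which requires
$\sigma_n(\bar\Theta Y^{\rm h}\mathcal P_u)>\|N_y\|$. Here $\sigma_n$ is the
$n$th singular value, $Y^{\rm h}$ and $N_y$ have columns $\mathcal Y_k$ and
$\eta_k$, and $\mathcal P_u$ is an orthogonal projector with
$[\,\mathcal U_0\,\cdots\,\mathcal U_{T-1}]\mathcal P_u=0$. Indeed, by
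\eqref{e:window}, a unit vector $b$ with $b^\top\bar O=0$ would give
$\|b^\top\bar\Theta Y^{\rm h}\mathcal P_u\|=\|b^\top N_y\mathcal P_u\|\le\|N_y\|$.
We make no other use of that assumption, and none of controllability or of the
nonsingularity of $A$. \hfill$\square$
\end{remark}

\subsection{Data-Based Representation}

Fix $\ell\ge L$, $\lambda>0$, and $\delta\in(0,1)$, and record $(u_k,y_k)$ for
$-L-\ell\le k\le T-1$. With the instrument
$\psi_k=\col(u_k,\mathcal U_k,\bar\Theta\mathcal Y_{k-\ell})\in\R^d$,
$d=d_z+m$, form
\[
\bar Z_0=\frac1T\sum_{k=0}^{T-1}z_k\psi_k^\top,\qquad
\bar Z_1=\frac1T\sum_{k=0}^{T-1}z_{k+1}\psi_k^\top,\qquad
\bar U_0=\frac1T\sum_{k=0}^{T-1}u_k\psi_k^\top .
\]
For $q=0,\dots,L$, let $\mathcal I_q=\{0\le k<T:\ k\equiv q \bmod (L+1)\}$. The
constants of \cite{MCM} are
\begin{gather}
V_q=\lambda I+\sum_{k\in\mathcal I_q}\psi_k\psi_k^\top,\qquad
\gamma_q^2=n\log\det(V_q/\lambda)+2n\log\frac{(L+1)n}{\delta},\label{e:gamma}\\
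D_{\psi,q}=\frac{\gamma_q}{T}V_q^{1/2},\qquad
C_\xi=P_\xi(\bar\Sigma^e)^{1/2},\notag
\end{gather}
with $\gamma_q>0$. We also set $\delta_*=(L+1)^{1-n}(\delta/n)^n\le\delta$.

\begin{lemma}\label{l:noise}
Under Assumptions~\ref{a:noise}--\ref{a:env}, with probability at least
$1-\delta_*$ there are matrices $\Delta_q$ such that
\begin{equation}\label{e:data}
\bar Z_1-\sum_{q=0}^LC_\xi\Delta_qD_{\psi,q}=A_z\bar Z_0+B_z\bar U_0,
\qquad \|\Delta_q\|\le1\quad(q=0,\dots,L).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Var(\xi_k)\preceq C_\xi C_\xi^\top$, the centered Gaussian vector
$\zeta_k=C_\xi^\dagger\xi_k\in\R^n$ has $\Var(\zeta_k)\preceq I$, and
$\xi_k=C_\xi\zeta_k$ almost surely. By \eqref{e:lift}, the equality in
\eqref{e:data} then holds with
\[
\Delta_q=\gamma_q^{-1}\sum_{k\in\mathcal I_q}\zeta_k\psi_k^\top V_q^{-1/2}.
\]
To bound $\Delta_q$, define for deterministic $\Lambda\in\R^{n\times d}$
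\begin{align*}
f(\Lambda)
&=e^{-\lambda\|\Lambda\|_F^2/2}\prod_{k\in\mathcal I_q}
\exp\big(\zeta_k^\top\Lambda\psi_k-\tfrac12\|\Lambda\psi_k\|^2\big)\\
&=\exp\big(\tfrac12\gamma_q^2\|\Delta_q\|_F^2
-\tfrac12\|\Lambda V_q^{1/2}-\gamma_q\Delta_q\|_F^2\big).
\end{align*}
Let $k$ be the last index of the product. Condition on the initial state, the
inputs, and the noise before time $k-L$. This determines $\psi_k$, as $\ell\ge L$,
and all earlier factors, as their indices are at most $k-L-1$. It leaves the law
of $\zeta_k$ unchanged, so the last factor has conditional mean at most one.
Removing the factors in turn gives $\E f(\Lambda)\le e^{-\lambda\|\Lambda\|_F^2/2}$.

Integrate this inequality over $\Lambda$, using Tonelli's theorem and the second
expression for $f$. Both integrals are Gaussian, and we obtain
\[
\E X_q\le1,\qquad
X_q=\det(V_q/\lambda)^{-n/2}\exp\big(\tfrac12\gamma_q^2\|\Delta_q\|_F^2\big).
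\]
If $\|\Delta_q\|>1$, then $X_q>((L+1)n/\delta)^n$ by \eqref{e:gamma}. By Markov's
inequality, this occurs for some $q$ with probability at most
$(L+1)\big(\delta/((L+1)n)\big)^n=\delta_*$.
\end{proof}

\section{Direct Data-Driven Control via a Dissipation Inequality}

We now state the SDP of \cite{MCM} and show that \eqref{e:data} makes every
feasible point a valid certificate.

For each channel $j$, choose one entry $y^{(j)}_{k-t_j}$ of
$\bar\Theta\mathcal Y_k$. Let $\bar Q\in\R^{n\times n}$ be diagonal, with
$Q_{jj}$ at the position chosen for channel $j$ and zeros elsewhere. With
$R'=R/(L+1)$ and $\bar Q_\Theta=\blkdiag(I_L\otimes R',\bar Q)$, the lifted stage
cost $c(z,u)=\|z\|_{\bar Q_\Theta}^2+\|u\|_{R'}^2$ satisfies
\begin{equation}\label{e:stage}
c(z_k,u_k)=\sum_{j=1}^pQ_{jj}\big(y^{(j)}_{k-t_j}\big)^2
+\frac1{L+1}\sum_{i=0}^L\|u_{k-i}\|_R^2 .
\end{equation}

Fix $\mu>0$, and put $a=1+\mu$ and $\beta=1+\mu^{-1}$, so that
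$a^{-1}+\beta^{-1}=1$. The SDP minimizes $\tr(S\bar\Sigma^e)$ over $Y\succ0$,
$\Xi\succeq0$, $S\succeq0$, $F$, and $\rho_0,\dots,\rho_L>0$, subject to
\begin{subequations}\label{e:sdp}
\begin{gather}
\mathcal L=
\begin{bmatrix}
Y-\Xi&\star&\star&\star\\
\sqrt a\,\bar Z_1F&Y-a\sum_q\rho_qC_\xi C_\xi^\top&\star&\star\\
(R')^{1/2}\bar U_0F&0&I&\star\\
\mathcal DF&0&0&\mathcal R
\end{bmatrix}\succeq0,\label{e:big}\\[3pt]
\bar Z_0F=Y,\qquad
\begin{bmatrix}S&\star\\P_\xi&Y\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\Xi&\star\\\bar Q_\Theta^{1/2}Y&I\end{bmatrix}\succeq0,
\label{e:small}
\end{gather}
\end{subequations}
where $\mathcal D=\col(D_{\psi,0},\dots,D_{\psi,L})$ and
$\mathcal R=\blkdiag(\rho_0I,\dots,\rho_LI)$. For a feasible point, write
\[
P=Y^{-1},\qquad \bar K_z=\bar U_0FP,\qquad A_{\rm cl}=A_z+B_z\bar K_z .
\]
The two LMIs in \eqref{e:small} are the Schur-complement forms of
$S\succeq P_\xi^\top PP_\xi$ and $P\Xi P\succeq\bar Q_\Theta$.

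\begin{lemma}\label{l:diss}
Suppose that \eqref{e:data} and \eqref{e:sdp} hold. For arbitrary
$z,\xi\in\R^{d_z}$, put $u=\bar K_zz$ and $z^+=A_{\rm cl}z+\xi$. Then
\begin{equation}\label{e:diss}
c(z,u)+\|z^+\|_P^2-\|z\|_P^2\le\beta\|\xi\|_P^2-\beta^{-1}\|z^+-\beta\xi\|_P^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $b=C_\xi^\top Pz^+$ and
\[
\pi=\col\big(Pz,\ -a^{-1/2}Pz^+,\ -(R')^{1/2}u,\
\Delta_0^\top b,\dots,\Delta_L^\top b\big).
\]
Expanding \eqref{e:big} at $\pi$, with $\bar U_0FPz=u$, gives
\begin{align*}
0\le\pi^\top\mathcal L\pi
={}&\|z\|_P^2-\|Pz\|_\Xi^2-\|u\|_{R'}^2+a^{-1}\|z^+\|_P^2\\
&-2(z^+)^\top P\Big(\bar Z_1-\sum_qC_\xi\Delta_qD_{\psi,q}\Big)FPz\\
&-\sum_q\rho_q\big(\|b\|^2-\|\Delta_q^\top b\|^2\big).
\end{align*}
In the first line, $\|Pz\|_\Xi^2+\|u\|_{R'}^2\ge c(z,u)$. By \eqref{e:data} and
$\bar Z_0FP=I$, the second line equals $-2(z^+)^\top P(z^+-\xi)$. The third line
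is nonpositive because $\|\Delta_q\|\le1$. Since $a^{-1}=1-\beta^{-1}$, we get
\[
c(z,u)+\|z^+\|_P^2-\|z\|_P^2\le2(z^+)^\top P\xi-\beta^{-1}\|z^+\|_P^2 ,
\]
and the right-hand side equals that of \eqref{e:diss}.
\end{proof}

Because $z$ and $\xi$ are arbitrary, \eqref{e:diss} applies however $z_k$ and
$\xi_k$ are correlated. The main theorem now follows by taking a limit.

\begin{theorem}[{\cite[Theorem~2]{MCM}}, with $\delta_*$ in place of $\delta$]
\label{t:main}
Let Assumptions~\ref{a:noise}--\ref{a:env} hold. With probability at least
$1-\delta_*\ge1-\delta$ over the experiment, the following is true for every
feasible point of \eqref{e:sdp}. Under the gain $\bar K_z=\bar U_0FY^{-1}$, both
$z_k$ and $x_k$ are mean-square stable, the limit \eqref{e:J} exists, and
\begin{equation}\label{e:bound}
J\le(1+\mu^{-1})\tr(S\bar\Sigma^e).
\end{equation}
Thus the lifted and original loops are $p$-MSS, and an optimal point of the SDP
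minimizes the bound \eqref{e:bound} over the feasible set.
\end{theorem}

\begin{proof}
Fix data in the event of Lemma~\ref{l:noise}, and any feasible point. With
$\xi=0$, \eqref{e:diss} gives $(1+\beta^{-1})\|A_{\rm cl}z\|_P^2\le\|z\|_P^2$ for
all $z$, so $A_{\rm cl}$ is Schur.

In closed loop, Lemma~\ref{l:lift} shows that
$\chi_k=\col(z_k,\omega_{[k-L,k]})$ obeys
$\chi_{k+1}=\mathcal A\chi_k+\mathcal B\omega_{k+1}$, with $\omega_{k+1}$
independent of $\chi_k$. The matrix $\mathcal A$ is block triangular, and its
diagonal blocks are $A_{\rm cl}$ and a nilpotent shift. It is therefore Schur.
Hence $\E\chi_k=\mathcal A^k\E\chi_0\to0$, and
\[
\E[\chi_k\chi_k^\top]=\mathcal A^k\E[\chi_0\chi_0^\top](\mathcal A^k)^\top
+\sum_{i<k}\mathcal A^i\mathcal B\Var(\omega_0)(\mathcal A^i\mathcal B)^\top
\]
converges. By Lemma~\ref{l:lift} and \eqref{e:plant}, the signals
$z_k,x_k,u_k,y_k$ are fixed linear functions of $\chi_k$, so all four are
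mean-square stable. In particular, $J$ exists and equals
$\lim_k\E[\|y_k\|_Q^2+\|u_k\|_R^2]$. Delays do not change limits, so
\eqref{e:stage} gives $J=\lim_k\E\,c(z_k,u_k)$.

Apply \eqref{e:diss} to $(z_k,\xi_k)$, drop the last square, take expectations,
and let $k\to\infty$. The terms $\E\|z_{k+1}\|_P^2$ and $\E\|z_k\|_P^2$ cancel in
the limit, leaving
\[
J\le\beta\tr(P_\xi^\top PP_\xi\Sigma^e)\le\beta\tr(S\bar\Sigma^e).
\]
This bound is a constant positive multiple of the objective, which proves the
last claim.
\end{proof}

\begin{remark}
Summing \eqref{e:diss} gives
$\sum_{k<\tau}c(z_k,u_k)\le\|z_0\|_P^2+\beta\sum_{k<\tau}\|\xi_k\|_P^2$ for every
horizon and every noise sequence met in operation. The choice
$\xi=\mu A_{\rm cl}z$ returns the strengthened Bellman inequality of \cite{MCM},
namely
$P\succeq aA_{\rm cl}^\top PA_{\rm cl}+\bar Q_\Theta+\bar K_z^\top R'\bar K_z$.
\hfill$\square$
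\end{remark}

\begin{remark}\label{r:slack}
The gap between $\delta_*$ and $\delta$ can pay for two further sources of
randomness. First, let the plant be drawn from the prior of
Remark~\ref{r:prior}, with Assumptions~\ref{a:noise}--\ref{a:sel} holding given
the plant. The joint failure probability is then at most
$\delta_{\rm p}+\delta_*$. For $n\ge2$ we have $\delta_*\le\delta/8$, so this is
at most $\delta$ when $\delta_{\rm p}\le7\delta/8$. Second, let $\bar\Theta$ be
chosen from the same data, among the selectors for which
Assumptions~\ref{a:sel} and~\ref{a:env} hold. Channel coverage forces $p\le n$,
so a union bound gives failure probability at most
$\binom{pL}{n}\delta_*\le L\delta^n/n!$. \hfill$\square$
\end{remark}

The argument also covers the trajectory-based program of
\cite[Proposition~1]{MCM}. Let $Z_0,Z_1,U_0$ have columns $z_k,z_{k+1},u_k$ for
$0\le k<T$, and let $\Pi_q$ consist of the rows of $I_T$ indexed by
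$\mathcal I_q$, counting from zero.

\begin{proposition}
Under Assumptions~\ref{a:noise}--\ref{a:env}, Theorem~\ref{t:main} remains true
when $\bar Z_0,\bar Z_1,\bar U_0,D_{\psi,q}$ are replaced by
$Z_0,Z_1,U_0,\gamma_qV_q^{1/2}\Pi_q$, where now
$V_q=(1+\lambda)I_{|\mathcal I_q|}$ and $\gamma_q$ is computed from this $V_q$ by
\eqref{e:gamma}.
\end{proposition}

\begin{proof}
In the proof of Lemma~\ref{l:noise}, replace $\psi_k$ for $k\in\mathcal I_q$ by
column $k$ of $\Pi_q$, which is deterministic. This produces the stated $V_q$ and
the same probability bound. Now
$\sum_qC_\xi\Delta_q\gamma_qV_q^{1/2}\Pi_q=[\,\xi_0\,\cdots\,\xi_{T-1}]$, so
\eqref{e:data} holds for the new matrices. The remaining proofs use the data only
through \eqref{e:data} and \eqref{e:sdp}.
\end{proof}

\section{Comparison with the Original Proof}

The SDP and the controller are unchanged, so we report no new simulations.
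Table~\ref{t:cmp} shows what replaces each part of the original argument. As an
example of the gain in confidence, the values $n=4$, $L=3$, and $\delta=0.05$
used in \cite{MCM} give $\delta_*<4\times10^{-10}$. This figure requires
Assumptions~\ref{a:noise}--\ref{a:env}. In particular, neither proof covers data
collected under feedback with the instrument $\psi_k$, because $u_k$ may then
share noise samples with $\xi_k$.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs.}
\label{t:cmp}
\begin{tabular}{p{0.22\textwidth}p{0.42\textwidth}p{0.26\textwidth}}
\toprule
Step & Proof in \cite{MCM} & This paper\\
\midrule
Lifted model and noise &
State and output-window reconstruction, shift matrices, explicit covariance
(Lemmas~1 and 2) &
One plant step\\[2pt]
Noise in the data &
Cited martingale inequality, applied row by row (Lemma~5) &
One integral, proved in full\\[2pt]
From the LMI to the closed loop &
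Closed-loop parametrization (Lemma~4), congruence, two Schur complements,
Petersen's inequality &
One substitution\\[2pt]
State--noise correlation &
Steady-state covariance equation, trace identity, Young's inequality &
No separate step\\[2pt]
Return to the plant &
Cross-moment bounds (Theorem~1) and a counting argument (Lemma~7) &
One stable recursion\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For Gaussian noise, exogenous excitation, a fixed admissible selector, and a
valid covariance bound, the certificate of \cite{MCM} rests on two facts. A
Gaussian integral bounds the noise in the data, and the LMI, evaluated at one
vector, is a dissipation inequality for the true plant. The second fact is
deterministic. Any other method that establishes \eqref{e:data}, with a different
center or smaller radii, therefore yields the same stability and cost guarantees
for the corresponding SDP.

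\end{document}
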